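# Distributed Quantization for Computing with Many Sources: A Square-Root Law and Exact Asymptotics

Claude

*Autonomous unpublished manuscript*

**Abstract.** High-resolution analysis of distributed functional quantization predicts that, at a constant rate per source, the mean-squared error in computing the maximum or median of $n$ independent uniform sources falls exponentially with $n$. We prove that no code achieves this, and we determine what can be achieved. Let the sources be independent, with densities of uniformly bounded variation, and let the function be any square-integrable translation-equivariant statistic. Then separate encoders of any block length, each with a fixed rate of $r$ nats, have distortion at least $\exp(-2\sqrt{nr}-O(\ln n))$.

The remaining results concern uniform sources. The maximum attains the lower bound up to a polynomial factor. For every order statistic we find the optimal scalar and block-code distortions $D$, with vanishing relative error whenever $\ln(1/D)\gg\ln^2 n$. The median has a threshold at one bit per source: its distortion is $\Theta(1/n)$ below the threshold and $\exp(-\Theta(n^{1/3}))$ above it. With $K$-level quantizers, $2\le K=o(\sqrt n/\ln^2 n)$, its optimal distortion is $\Theta(n^{-3/2}/K)$, which is of smaller order than the high-resolution prediction.

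## I. Introduction

Suppose that $n$ sensors observe independent real random variables $X_1,\dots,X_n$. Each describes its observations to a decoder at rate $r$, and the decoder wants only a statistic $g(X_1^n)$, with small mean-squared error (MSE). How fast can the error fall as sensors are added?

Misra, Goyal and Varshney [1] developed the high-resolution theory of this problem. Their principal examples [1, Sec. V] hold the rate per source constant and let $n$ grow. For the maximum of sources uniform on $[0,1]$, with $r$ in nats, their variable-rate formula is

$$D^{\rm HR}(r)=\frac n{12}\,e^{1-n}\,e^{-2r}.\tag{1}$$

Their formula for the median also decays exponentially in $n$. The theorems behind these formulas let the rate grow with $n$ fixed, and nothing here contradicts those limits. They leave open whether exponential decay is attainable at a constant rate. We show that it is not, for these or any other location statistics.

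### A. Summary of Main Contributions

Call $g$ a *location statistic* if adding $t$ to every argument adds $t$ to its value. Examples include means, order statistics, trimmed means and the Hodges–Lehmann estimator. Theorem 3 treats independent sources whose densities have total variation at most $V$. For every square-integrable location statistic, every code with rate at most $r$ per source has distortion

$$D\ \ge\ \frac{10^{-8}}{V^2n^3(n+r)^2}\;e^{-2r-2\sqrt{nr}}.$$

The block length and the cells are arbitrary, and $g$ need not be continuous or monotonic.

For order statistics of independent uniform sources, Theorem 4 gives a replacement for (1) with an error bound uniform in $n$ and in the rank. Theorems 6 and 7 treat the median at low resolution. The table lists the consequences for scalar quantizers as $n\to\infty$, with $r>0$ fixed and $n$ odd for the median.

| Statistic and constraint | Formula of [1] | Optimal distortion |
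|---|---|---|
| Maximum, entropy $r$ | $\Theta(ne^{-n})$ | $\sim\frac16\sqrt{nr}\,e^{-2\sqrt{nr}+2-2r/3}$ |
| Median, entropy $r>\ln2$ | $\Theta(\sqrt n\,(2/e)^n)$ | $\sim\frac{e^2}{24\sqrt\pi}\sqrt L\,e^{-L}$, where $L^3=\frac92(n-1)(r-\ln2)^2$ |
| Median, entropy $r<\ln 2$ | $\Theta(\sqrt n\,(2/e)^n)$ | $\Theta(1/n)$ |
| Median, $K$ levels, $2\le K=o(\sqrt n/\ln^2n)$ | $\Theta(n^{-1}K^{-2})$ | $\Theta(n^{-3/2}K^{-1})$ |

The first row shows that the exponent $2\sqrt{nr}$ is sharp. Up to a polynomial factor, the maximum is the easiest location statistic of uniform sources to compute.

### B. Related Work

Sun, Misra and Goyal [2] extended [1] to simpler decoders and unbounded sources, and Sun and Goyal [3] extended it to networks of chatting encoders. High-resolution Shannon limits for weighted quadratic distortion appear in [4], [5]. The factor $\pi e/6$ between scalar and block coding goes back to Gish and Pierce [6]. These high-resolution results fix the problem while the rate grows, so they do not cover our limit.

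Ren *et al.* [7] study lossy computation of the maximum under different distortion measures, and evaluate the rate-distortion function numerically. Communication-constrained estimation [8], [9] concerns a parameter of the population. Our target is the realized statistic, for which sampling noise sets no error floor. We know of no earlier bound for this problem that is sharp as $n$ grows at a fixed rate.

Several ingredients are classical. Theorem 4 is a form of reverse water-filling [10]. The idea of treating weakly sensitive values as don't-care values is suggested, without analysis, in [1, Sec. VII]. Bahadur [11] and Kiefer [12] showed that one count determines the sample median to order $n^{-3/4}$. This gives the order achieved in Theorem 7 when $K=2$; the dependence on $K$, the constant and the converse are added here. The proof of Theorem 3 uses the Efron–Stein inequality [13], Pitman's conditioning argument [14] and the Raikov–Kneser sumset inequality [15].

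### C. Structure of Paper

Section II defines the codes. Section III gives the lower bound for location statistics, and Section IV gives the formula for order statistics. Section V evaluates that formula for the maximum and the median. Section VI studies the median at low resolution, and Section VII concludes. The longer proofs are in the appendices.

## II. Codes and Single-Letter Bounds

### A. Definitions

The sources are independent, $n\ge2$, and $\mathbf E[g(X_1^n)^2]<\infty$. Rates are in nats, and $|S|$ denotes Lebesgue measure. We write $X_{-j}$ for the sources other than $X_j$. When $j$ is understood, $g(x,z)$ is the value of $g$ with $j$th argument $x$ and remaining arguments $z$.

A code of length $N$ acts on $N$ independent copies $(X_{1,t},\dots,X_{n,t})$, $1\le t\le N$, of the source vector. Encoder $j$ maps its $N$ observations measurably to a discrete message $Y_j$, and its rate is $H(Y_j)/N$. The distortion under optimal decoding is

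$$D=\frac1N\sum_{t=1}^N\mathbf E\big[\operatorname{var}\big(g(X_{1,t},\dots,X_{n,t})\mid Y_1^n\big)\big].$$

We consider three infima of $D$:

- $D_{\rm blk}(r)$, over codes of all lengths with every rate at most $r$;
- $D_{\rm vr}(r)$, over such codes with $N=1$ (variable-rate scalar quantizers);
- $D_{\rm fr}(K)$, over codes with $N=1$ and at most $K$ values per message (fixed-rate scalar quantizers).

Cells need not be intervals, and the encoders may differ from one another.

### B. Reduction to One Letter

For each $t$, the pairs $(X_{j,t},Y_j)$ are independent across $j$. Independence across time gives

$$\frac1N\sum_{t=1}^N I(X_{j,t};Y_j)\le \frac{H(Y_j)}N.\tag{2}$$

**Definition 1.** The $j$th *separation* of $g$ is

$$\delta_j(x,x')=\Big(\mathbf E\big[(g(x,X_{-j})-g(x',X_{-j}))^2\big]\Big)^{1/2}.$$

A *resample* of $X$ given $U$ is a variable $X'$ such that $X$ and $X'$ are conditionally i.i.d. given $U$.

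Distinct points with zero separation correspond to the functional equivalences of [1, Sec. VI].

**Lemma 1.** Let the pairs $(X_j,U_j)$ be independent across $j$, and let $X_j'$ be a resample of $X_j$ given $U_j$. Put

$$d_j=\mathbf E[\operatorname{var}(g\mid U_j,X_{-j})]=\tfrac12\mathbf E[\delta_j(X_j,X_j')^2].$$

Then $\max_jd_j\le\mathbf E[\operatorname{var}(g\mid U_1^n)]\le\sum_jd_j$.

*Proof.* The two expressions for $d_j$ agree because a variance is half the mean squared difference of two independent copies. Revealing $X_{-j}$ can only reduce the error, and it makes the $U_i$ with $i\neq j$ useless. This gives the first inequality.

The Efron–Stein inequality [13] bounds the variance of a function of independent variables by half the sum, over $j$, of the mean squared change caused by redrawing the $j$th variable. Applying it conditionally on $U_1^n$ gives the second inequality. ∎

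## III. Location Statistics

### A. Problem Statement

This section makes two assumptions.

- **LS1.** The function $g:\mathbb R^n\to\mathbb R$ is Borel, $\mathbf E[g(X_1^n)^2]<\infty$, and $g(x_1+t,\dots,x_n+t)=g(x_1^n)+t$ for all $x_1^n$ and $t$.
- **LS2.** The sources are independent, and each has a density $f_j$ whose total variation on $\mathbb R$ is at most $V$.

A unimodal density has total variation twice its supremum. Thus LS2 covers Gaussian and exponential sources, and $V=2$ for sources uniform on $[0,1]$.

### B. The Origin of the Square Root

An encoder can spend much more than $r$ nats on some source values, provided that they are rare. With some probability, however, all $n$ sources fall where their encoders spend at most $s$ nats. One expects the error on that event to be roughly $e^{-2s}$ or more. The next lemma balances the probability against the error.

**Lemma 2.** If $\rho_1,\dots,\rho_n$ are nonnegative random variables with means at most $r$, where $r>0$, then

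$$\sup_{s\ge0}\ e^{-2s}\prod_{j=1}^n\mathbf P(\rho_j\le s)\ \ge\ e^{-2r-2\sqrt{nr}}.$$

*Proof.* Write the supremum as $e^{-2L}$, and let $p_j(s)=\mathbf P(\rho_j>s)$. The bound on the mean gives $p_j(r)<1$ and $\int_r^\infty p_j\le r(1-p_j(r))$. For $s\ge r$ we have $-\ln(1-p_j(s))\le p_j(s)/(1-p_j(r))$. Therefore

$$\int_r^\infty\sum_j-\ln(1-p_j(s))\,ds\le nr.$$

The integrand is nonnegative and at least $2(L-s)$. If $L>r$, it follows that $(L-r)^2\le nr$. ∎

### C. The Distortion-Rate Bound

**Theorem 3.** Under LS1 and LS2, for all $n\ge2$ and $r>0$,

$$D_{\rm blk}(r)\ \ge\ \frac{10^{-8}}{V^2n^3(n+r)^2}\;e^{-2r-2\sqrt{nr}}.\tag{3}$$

*Proof.* See Appendix A. ∎

The main difficulty is that a low rate does not imply a coarse description. One bit can carry the hundredth binary digit of a source, and $g$ may be rough enough to use it. The proof shows that equivariance makes each separation nearly invariant under translation. A sumset argument then shows that few displacements can have small separation.

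Some remarks:

1. The rate must be limited at each source. With only a sum-rate limit $nr$, the statistic $g=x_1$ has distortion $O(e^{-2nr})$ for uniform sources. For symmetric $g$ and identically distributed sources, however, (3) also holds under the sum-rate limit. Concatenating the $n$ cyclic shifts of a code equalizes its rates.

2. Independence cannot be dropped. Let one randomly chosen source be uniform on $[1,2]$ and the others uniform on $[0,1]$. Give each encoder one cell for $[0,1]$ and $\lfloor e^{nr-1}/n\rfloor$ equal cells for $[1,2]$. For fixed $r$ and large $n$, each entropy is at most $r$, and the maximum is recovered with distortion $e^{-2nr+O(\ln n)}$.

## IV. Order Statistics

### A. Definitions

From here on the sources are independent and uniform on $[0,1]$. Let $g$ be the $k$th smallest source. Its functional sensitivity profile $\gamma$, in the sense of [1], is given by

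$$\gamma^2(x)=\binom{n-1}{k-1}x^{k-1}(1-x)^{n-k}.$$

This is the probability that a source with value $x$ is the selected one. The function $\gamma^2$ is log-concave, is at most $1$, and has integral $1/n$.

**Definition 2.** For $\ell>\ln n$, put $\theta=e^{-\ell}$. The *active interval* is $J=\{x\in[0,1]:\gamma^2(x)\ge\theta\}$, and $p=|J|$. For an interval $[a,b]\subset[0,1]$, let $\Psi([a,b])=-a\ln a-(1-b)\ln(1-b)$, with $0\ln0=0$. The rate at level $\ell$ is

$$r(\ell)=\Psi(J)+\frac12\int_J\ln\frac{\gamma^2(x)}\theta\,dx.\tag{4}$$

This describes a quantizer with cells of width about $\sqrt\theta/\gamma(x)$ in $J$ and a single cell on each side of $J$.

### B. The Distortion-Rate Functions

**Theorem 4.** There is an absolute constant $\epsilon_0>0$ with the following property. Let $g$ be any order statistic of $n\ge2$ independent uniform sources. Suppose that $\ell\ge2$ and $\epsilon:=\ln^2(n\ell)/\ell\le\epsilon_0$. Then

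$$D_{\rm vr}(r(\ell))=(1+O(\epsilon))\frac{np\theta}{12},\qquad D_{\rm blk}(r(\ell))=(1+O(\epsilon))\frac{np\theta}{2\pi e},\tag{5}$$

with absolute implied constants. Both formulas remain true if only the sum of the rates is limited, to $nr(\ell)$.

*Proof.* See Appendix B. ∎

Some remarks:

1. The function $r(\ell)$ is continuous and unbounded, and (5) gives $\ln(1/D)=\ell+O(\ln n)$. The relative error therefore vanishes whenever $\ln(1/D)/\ln^2n\to\infty$.

2. For fixed $n$ and $\ell\to\infty$, we have $p\to1$ and $r(\ell)=\ell/2+\mathbf E[\ln\gamma(X_1)]+o(1)$, which recovers the formula of [1]. That formula integrates $\frac12\ln(\gamma^2/\theta)$ over all of $[0,1]$. It thus credits the encoder with negative rate outside $J$, which explains its failure for large $n$.

3. In this range, block coding gains asymptotically a factor of exactly $\pi e/6$. Non-regular cells, unequal rates and staggered thresholds give scalar quantizers no first-order gain.

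## V. Examples

We now evaluate (5) for the two scaling examples of [1]. In each case $D_{\rm blk}\sim\frac6{\pi e}D_{\rm vr}$.

**Example 1 (Maximum).** Put $m=n-1$ and $u=\ell/m$. Then $\gamma^2(x)=x^m$, $J=[e^{-u},1]$, and

$$r(\ell)=ue^{-u}+\frac m2\,(u-1+e^{-u}).\tag{6}$$

Fix $r>0$ and take $\ell=2\sqrt{mr}+y$ with $y$ bounded. Expanding (6) gives

$$4m\,r(\ell)=\ell^2+4\ell-\frac{\ell^3}{3m}+O(1)=4mr+4\sqrt{mr}\,\Big(y+2-\frac{2r}3\Big)+O(1).$$

By continuity, $r(\ell)=r$ for some $y=2r/3-2+o(1)$. Here $\epsilon\to0$ and $np\sim2\sqrt{nr}$, so

$$D_{\rm vr}(r)\sim\frac{\sqrt{nr}}6\,\exp\Big(-2\sqrt{nr}+2-\frac{2r}3\Big).\tag{7}$$

This matches (3) up to a polynomial factor in $n$.

We can also locate the rate at which (1) becomes accurate. By (5) and (6),

$$\frac{D_{\rm vr}}{D^{\rm HR}}\sim(1-e^{-u})\exp\big((m+2u)e^{-u}\big).$$

At $r=\frac n2(\ln n+c)$ with $c$ fixed, we have $u=\ln n+c+1+o(1)$, and the ratio tends to $\exp(e^{-1-c})$. Formula (1) therefore becomes accurate at about $\frac n2\log_2n$ bits *per source*. □

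**Example 2 (Median).** Let $n=2m+1$ and $c_m=\binom{2m}m4^{-m}\sim(\pi m)^{-1/2}$. Then $\gamma^2(\frac12+x)=c_m(1-4x^2)^m$ and $J=[\frac12-\tau,\frac12+\tau]$ for some $\tau$. For small $\tau$, (4) becomes

$$r(\ell)=\ln2+2(1-\ln2)\tau+\tfrac83m\tau^3+O(\tau^2+m\tau^5).$$

Fix $r>\ln2$ and put $L=\big(9m(r-\ln2)^2\big)^{1/3}$. If $4m\tau^2=L+y$ with $y$ bounded, then

$$r(\ell)-r=\tau\,\big(y+2-2\ln2+o(1)\big).$$

Hence $r(\ell)=r$ for some $y=2\ln2-2+o(1)$. At that level, $\theta\sim\frac14c_me^{2-L}$ and $np\sim2\sqrt{mL}$. Theorem 4 gives

$$D_{\rm vr}(r)\sim\frac{e^2}{24\sqrt\pi}\,\sqrt L\,e^{-L}.\tag{8}$$

The first bit tells the decoder on which side of $J$ the source lies. Only the excess rate $r-\ln2$ enters $L$. □

## VI. The Median at Low Resolution

When the cells near $1/2$ each contain many sources, the decoder locates the median by counting. Throughout this section $n=2m+1$, $M$ is the median, and $B(t)$ is the number of sources in $[0,t]$. We need a standard estimate for these counts.

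**Lemma 5.** For $0<\xi<1$ there is a random variable $R\ge0$ with $\|R\|_2=O_\xi(\ln n)$ such that

$$|B(t)-B(s)-n(t-s)|\le\xi n|t-s|+R\qquad\text{for all }s,t\in[0,1].$$

*Proof.* By Bernstein's inequality [13], a binomial variable with mean $\mu$ deviates from $\mu$ by more than $\xi\mu+y$ with probability at most $2e^{-\xi y/3}$. Take a union bound over all pairs $s,t$ of multiples of $1/n$, and integrate the resulting tail bound. Since $B$ is monotonic, passing to arbitrary $s,t$ adds at most $4$ to $R$. ∎

### A. Less Than One Bit

**Theorem 6.** Fix $0<r<\ln2$, and let $\alpha\in(0,\frac12)$ have binary entropy $h_b(\alpha)=\ln2-r$. For the median of $n$ independent uniform sources, as $n\to\infty$ through odd values,

$$D_{\rm blk}(r)\sim\frac{\alpha(1-\alpha)}n,\qquad D_{\rm vr}(r)=\Theta(1/n).$$

*Proof.* Let $\tilde M=1-B(\frac12)/n$. We have $B(M)=m+1$ and $\|M-\frac12\|_2^2\le1/(4n)$. Lemma 5, with $\xi$ arbitrarily small, gives $\|M-\tilde M\|_2=o(n^{-1/2})$. The root-mean-squared errors for $M$ and $\tilde M$ thus differ by $o(n^{-1/2})$, uniformly over codes.

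By independence, the distortion for $\tilde M$ is $n^{-2}$ times the sum of the MSEs for the fair bits $\mathbf 1\{X_j\le\frac12\}$. By the rate-distortion theorem [10], the infimum of each MSE is the quadratic distortion-rate function of a fair bit.

To evaluate that function, note that a posterior probability $q$ contributes $q(1-q)$ to the MSE. It contributes

$$\ln2-h_b(q)=\sum_{i\ge1}\frac{(1-4q(1-q))^i}{2i(2i-1)}$$

to the mutual information, and this is a convex decreasing function of $q(1-q)$. Jensen's inequality shows that the least MSE is $\alpha(1-\alpha)$, attained by a binary symmetric test channel.

Finally, $D_{\rm blk}\le D_{\rm vr}\le\operatorname{var}(M)\le1/(4n)$. ∎

Together with (8), this establishes the threshold at one bit.

### B. Fixed-Rate Quantization

For $K$-level quantizers, the high-resolution formula of [1] for the median is asymptotic to $\pi\sqrt3/(8nK^2)$. In the following range it exceeds the optimum by a factor of order $\sqrt n/K$.

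**Theorem 7.** Let $n\to\infty$ through odd values, with $2\le K=o(\sqrt n/\ln^2n)$. For the median of $n$ independent uniform sources, $D_{\rm fr}(K)=\Theta(n^{-3/2}K^{-1})$. If also $K\to\infty$, then

$$D_{\rm fr}(K)\sim\frac{\sqrt{2\pi}}{6\,K\,n^{3/2}}.\tag{9}$$

*Proof.* See Appendix C. ∎

In the range of (9), each further bit is worth 3 dB rather than 6 dB. The quantizer attaining (9) has a Gaussian point density that approximates a multiple of $\gamma$. The high-resolution design uses $\gamma^{2/3}$.

## VII. Summary

At a fixed rate per source, no square-integrable location statistic of independent sources with uniformly bounded density variation can be computed with exponentially small distortion. The best possible exponent is $2\sqrt{nr}$, and scalar quantizers attain it for the maximum of uniform sources. For order statistics of uniform sources, the sensitivity profile still determines the optimum when $\ln(1/D)\gg\ln^2n$, once it is truncated as in (4).

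We have not determined the best polynomial factor in (3), the distortion of the median at an entropy of exactly one bit, or the transition from (9) to the high-resolution law.

## Appendix A: Proof of Theorem 3

We use the Raikov–Kneser inequality [15]. It states that nonempty compact subsets $A,A'$ of a circle with normalized Lebesgue measure $\mu$ satisfy $\mu(A+A')\ge\min\{1,\mu(A)+\mu(A')\}$.

**Lemma 8.** Let $A\subset[0,1]$ be compact with $|A|=\alpha>0$. Any $x,x'\in[0,1]$ can be joined by a walk in $[-1,1]$ of at most $6/\alpha$ steps, each of whose lengths belongs to $A$.

*Proof.* Let $a=\max A\ge\alpha$ and $k=\lceil1/\alpha\rceil$. The image of $A$ in $\mathbb R/a\mathbb Z$ has normalized measure at least $\alpha$. Its $k$-fold sumset is compact and has full measure, so it is the whole circle. Hence $x'-x\equiv a_1+\dots+a_k\pmod a$ for some $a_i\in A$.

Start at $x$. For each $i$, first step by $-a$ if the current point is positive, and then step by $+a_i$. Since $a_i\le a\le1$, the walk stays in $[-1,1]$. It ends at a point congruent to $x'$ modulo $a$, from which at most $2/a$ steps of length $a$ lead directly to $x'$. The total is at most $2k+2/\alpha\le6/\alpha$. ∎

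**Lemma 9.** Let $\omega:[0,1]\to[0,\infty]$ be Borel, and let $0<\Lambda<\infty$. Suppose that $|\{\omega\le y\}|\le6y/\Lambda$ for all $y>0$. If $X$ and $X'$ are each uniform on $[0,1]$ and $I(X;X')\le\rho$, then

$$\mathbf E\big[\omega(|X-X'|)^2\big]\ge\frac{\Lambda^2e^{-2\rho}}{72\pi e}.$$

*Proof.* Let $\mathbf P_0$ make $X$ and $X'$ independent. Under $\mathbf P_0$, the density of $|X-X'|$ is at most $2$, so $\mathbf P_0(\omega\le y)\le12y/\Lambda$. For $\lambda>0$,

$$\mathbf E_0[e^{-\lambda\omega^2}]=\int_0^\infty2\lambda ye^{-\lambda y^2}\,\mathbf P_0(\omega\le y)\,dy\le\frac6\Lambda\sqrt{\frac\pi\lambda}.$$

The variational inequality for relative entropy [13] gives $\lambda\mathbf E[\omega^2]+\rho\ge-\ln\mathbf E_0[e^{-\lambda\omega^2}]$. Choose $\lambda=36\pi e^{2\rho+1}/\Lambda^2$. The right side is then at least $\rho+\frac12$, so $\mathbf E[\omega^2]\ge1/(2\lambda)$. ∎

*Proof of Theorem 3.* Fix a code with distortion $D$ and rates at most $r$. Let $T$ be an independent uniform time index, and put $X_j=X_{j,T}$ and $U_j=(Y_j,T)$. Then $X_{-j}$ is independent of $(X_j,U_j)$. By (2), and by Lemma 1 applied at each time,

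$$I(X_j;U_j)\le r,\qquad\mathbf E[\operatorname{var}(g\mid U_j,X_{-j})]\le D.$$

*Step 1: Localization.* Put $\eta=1/(10V(n+r))$, and divide $\mathbb R$ into segments $C=[c,c+\eta)$ with $c\in\eta\mathbb Z$. Let $m_j(C)$ be the infimum of $f_j$ on $[c-2\eta,c+3\eta]$.

Given $X_j=x\in C$, use fresh randomness to set $W_j=C$ with probability $m_j(C)/f_j(x)$, and set $W_j=*$ otherwise. Then $\mathbf P(W_j=C)=\eta\,m_j(C)$, and $X_j$ is uniform on $C$ given $W_j=C$. Segments of probability zero are ignored. The enlarged segments cover the line five times, so

$$\mathbf P(W_j=*)=\sum_C\int_C(f_j-m_j(C))\le5\eta V=\frac1{2(n+r)}.\tag{10}$$

Let $X_j'$ be a resample of $X_j$ given $(U_j,W_j)$. Define the local rate and distortion by

$$\rho_j(C)=I(X_j;U_j\mid W_j=C),\qquad d_j(C)=\tfrac12\mathbf E[\delta_j(X_j,X_j')^2\mid W_j=C].$$

The variables $U_j,X_j,W_j$ form a Markov chain, and revealing $W_j$ cannot increase the error. Thus

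$$\sum_C\mathbf P(W_j=C)\rho_j(C)\le r,\qquad\sum_C\mathbf P(W_j=C)d_j(C)\le D.\tag{11}$$

*Step 2: One segment.* Fix $j$. For $a=0,1,2$, let $f_i^{(a)}(z)=\inf_{|t|\le a\eta}f_i(z+t)$ and

$$\delta^{(a)}(x,x')^2=\int(g(x,z)-g(x',z))^2\prod_{i\ne j}f_i^{(a)}(z_i)\,dz.$$

Each $\delta^{(a)}$ satisfies the triangle inequality, and $\delta^{(0)}=\delta_j$. By LS1, the difference in the integrand is unchanged when $x$, $x'$ and all the $z_i$ are shifted by $t$. Also $f_i^{(a+1)}(z)\le f_i^{(a)}(z+t)$ for $|t|\le\eta$. Hence

$$\delta^{(a+1)}(x,x')\le\delta^{(a)}(x+t,x'+t)\qquad(|t|\le\eta,\ a=0,1).\tag{12}$$

Fix $C=[c,c+\eta)$, and define

$$\omega(h)=\delta^{(1)}(c,c+\eta h)\quad(0\le h\le1),\qquad\Lambda_j(C)=\sup_{x,x'\in C}\delta^{(2)}(x,x').$$

For $x,x'\in[c-\eta,c+\eta]$ with $|x-x'|\le\eta$, two applications of (12) give

$$\delta^{(2)}(x,x')\le\omega(|x-x'|/\eta)\le\delta_j(x,x').\tag{13}$$

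Let $A$ be a compact subset of $\{\omega\le y\}$ with positive measure. Lemma 8, the triangle inequality and the left half of (13) give $\Lambda_j(C)\le6y/|A|$. By inner regularity, the hypothesis of Lemma 9 holds for every finite positive $\Lambda\le\Lambda_j(C)$.

Given $W_j=C$, the variables $X_j$ and $X_j'$ are uniform on $C$, and their mutual information is at most $\rho_j(C)$. Lemma 9 and the right half of (13) now give

$$\tfrac12\Lambda_j(C)^2\le72\pi e\cdot e^{2\rho_j(C)}d_j(C).\tag{14}$$

*Step 3: Boxes.* Let $\tilde X$ be uniform on a box $C_1\times\dots\times C_n$. Condition on the line through $\tilde X$ in direction $(1,\dots,1)$. By LS1, $g(\tilde X)$ is then uniform on an interval of length $\eta(1-S)$, where $S$ is distributed as the range of $n$ independent uniform variables on $[0,1]$. Since $1-S$ has the $\mathrm{Beta}(2,n-1)$ law,

$$\operatorname{var}(g(\tilde X))\ge\frac{\eta^2}{12}\,\mathbf E[(1-S)^2]=\frac{\eta^2}{2(n+1)(n+2)}\ge\frac{\eta^2}{12n^2}.$$

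Bound the same variance from above by the Efron–Stein inequality. Multiply by $\prod_i\mathbf P(W_i=C_i)$, and sum over the boxes with $\rho_i(C_i)\le s$ for every $i$.

In the $j$th Efron–Stein term, drop the restrictions on $C_i$ for $i\neq j$. Since $m_i(C_i)\le f_i^{(2)}$ on $C_i$, this term is at most

$$\sum_{C:\,\rho_j(C)\le s}\mathbf P(W_j=C)\,\tfrac12\Lambda_j(C)^2\le72\pi e\cdot e^{2s}D,$$

where we used (14) and (11). Consequently, for every $s\ge0$,

$$D\ge\frac{\eta^2}{864\pi e\,n^3}\;e^{-2s}\prod_j\mathbf P\big(W_j\ne*,\ \rho_j(W_j)\le s\big).\tag{15}$$

*Step 4: Choice of $s$.* By (10), $\prod_j\mathbf P(W_j\ne*)\ge\frac12$. By (10) and (11), the mean of $\rho_j(W_j)$ given $W_j\ne*$ is at most $r'=r(1+\frac1{n+r})$. This number satisfies

$$2r'+2\sqrt{nr'}\le2r+2\sqrt{nr}+\tfrac52.$$

Apply Lemma 2 to these conditional laws, and substitute in (15). This proves (3), because $100\cdot2\cdot864\,\pi e^{7/2}<10^8$. ∎

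## Appendix B: Proof of Theorem 4

Put $\nu=n\ell$, $r=r(\ell)$ and $\phi=\ln(\gamma^2/\theta)$. Let $\kappa=12$ for scalar quantizers and $\kappa=2\pi e$ for block codes. All implied constants are absolute.

*Preliminaries.* For small $\epsilon_0$, the level $\ell$ is large and at least $2\ln n$. The concave function $\phi$ therefore has its maximum value in $[\ell/2,\ell]$. Since $1/n=\int\gamma^2\le p+\theta$, we have $p\ge1/(2n)$ and $1/\nu\le2p/\ell$.

Define intervals $J^-\subset J\subset J^+$ by

$$J^+=\{\phi\ge-\ln\nu\},\qquad J^-=\{\phi\ge14\ln\nu\}\cap[\nu^{-3},1-\nu^{-3}].$$

By concavity, the set $\{\phi\ge v\}$ differs from $J$ by measure at most $2|v|p/\ell$ for $|v|\le\ell/2$. To see this, dilate $J$ about a maximizer of $\phi$ by the factor $1-v/\max\phi$. The dilate is contained in $\{\phi\ge v\}$ if $v\ge0$, and contains it if $v\le0$. It follows that

$$|J^+\setminus J^-|=O\Big(\frac{p\ln\nu}\ell\Big),\qquad\int_{J\setminus J^-}\phi=O(\epsilon p),\qquad\Psi(J^\pm)=\Psi(J)+O(\epsilon p).\tag{16}$$

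For the second estimate, $\phi\le14\ln\nu$ on $J\setminus J^-$, except on a set of measure at most $2\nu^{-3}$ where $\phi\le\ell$. For the third, moving $x\in[0,1]$ by at most $\xi\in[1/\nu,1/e]$ changes $x\ln x$ by at most $\xi\ln(1/\xi)\le\xi\ln\nu$.

*Upper bound.* Divide $J^+$ into equal segments of length $\eta\in[\nu^{-5}/2,\nu^{-5}]$. Together with the components of $[0,1]\setminus J^+$, they partition $[0,1]$. Let $\gamma_C$ be the maximum of $\gamma$ on segment $C$. Put $\theta'=\theta e^{A\epsilon}$, where $A$ is a constant chosen below and $A\epsilon_0\le1$.

Each encoder sends the partition element containing each sample. Samples in segment $C$ are then described with MSE at most $d=\theta'/(\kappa\gamma_C^2)$. This costs at most $\ln(1+\eta\gamma_C/\sqrt{\theta'})$ nats per such sample:

- For scalar quantizers, use $\lceil\eta\gamma_C/\sqrt{\theta'}\rceil$ equal cells.
- For block codes, use the rate-distortion theorem with the test channel $X\mapsto X+Z$, where $Z$ is independent Gaussian noise of variance $d$. McKellips's bound [16] states that $I(X;X+Z)\le\ln(1+\eta/\sqrt{2\pi ed})$ whenever $X$ lies in an interval of length $\eta$. The coding theorem adds only an arbitrarily small slack.

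For $x<x'$, the difference $g(x',z)-g(x,z)$ is the measure of the set of $t\in[x,x']$ at which source $j$ is selected. The Cauchy–Schwarz inequality gives $\delta_j(x,x')^2\le(x'-x)\int_x^{x'}\gamma^2$. A sample and its resample lie in the same partition element, and $\gamma^2\le\theta/\nu$ outside $J^+$. Lemma 1, applied at each time, therefore gives

$$D\le n\Big(\frac{|J^+|\theta'}\kappa+\frac\theta\nu\Big)=(1+O(\epsilon))\,e^{A\epsilon}\,\frac{np\theta}\kappa.$$

Let $C(x)$ be the segment containing $x$. Each rate is at most

$$\Psi(J^+)+\int_{J^+}\ln\Big(\frac1\eta+\frac{\gamma_{C(x)}}{\sqrt{\theta'}}\Big)dx.$$

For $x\in[\nu^{-3},1-\nu^{-3}]$ we have $|\phi'|\le2n\nu^3$ on $C(x)$, so $\gamma_{C(x)}=(1+O(1/\nu))\gamma(x)$. The integrand is thus $\frac12\phi-\frac12A\epsilon+O(1/\nu)$ on $J^-$. On the rest of $J^+$ it is $O(\ln\nu)$, except on a set of measure at most $2\nu^{-3}$ where it is $O(\ell)$.

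By (16), the rate is at most $r-\frac12A\epsilon|J^-|+O(\epsilon p)$, with a constant independent of $A$. This is strictly less than $r$ for a large absolute $A$.

*Lower bound.* Consider independent pairs $(X_j,U_j)$, and put $D=\mathbf E[\operatorname{var}(g\mid U_1^n)]$. In the scalar case $U_j$ is a discrete function of $X_j$. We claim that

$$\frac1n\sum_jI(X_j;U_j)+\frac{\kappa D}{2n\theta}\ \ge\ r+\frac p2-O(\epsilon p).\tag{17}$$

Averaging (17) over time and using (2) proves the lower bounds in (5), under the sum-rate limit.

If $D>\nu\theta$, the left side of (17) exceeds $6\ell$, while $r\le1+\ell/2$. So assume $D\le\nu\theta$.

This time divide $J^-$ into equal segments of length $\eta\in[\nu^{-5}/2,\nu^{-5}]$, and add the two outer intervals. Let $W_j$ be the partition element containing $X_j$. For a segment $C=[s,s']$, put

$$\Gamma(C)=\binom{n-1}{k-1}s^{k-1}(1-s')^{n-k}.$$

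This is the probability that $k-1$ of the other sources lie below $C$ and the rest lie above it. For $x\in C$,

$$0\le\ln\frac{\gamma^2(x)}{\Gamma(C)}\le n\eta\nu^3\le\frac1\nu.\tag{18}$$

In particular, $\Gamma(C)\ge\theta\nu^{14}/2$.

We first show that $U_j$ nearly determines $W_j$. Let $X_j'$ be a resample of $X_j$ given $U_j$, with partition element $W_j'$, and put $w=\eta/\nu$. The probability that $X_j$ or $X_j'$ lies within $w$ of a segment endpoint is at most $8/\nu$.

If neither does and $W_j\ne W_j'$, the interval between them contains a piece of length $w$ of some segment $C$. Since $g$ is monotonic, this forces $\delta_j(X_j,X_j')^2\ge w^2\Gamma(C)$. Lemma 1 and Markov's inequality yield

$$\mathbf P(W_j\ne W_j')\le\frac8\nu+\frac{2D}{w^2\theta\nu^{14}/2}\le\frac{24}\nu.$$

There are $O(\nu^5)$ partition elements, so Fano's inequality gives $H(W_j\mid U_j)=O(\ln\nu/\nu)=O(\epsilon p)$. Hence

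$$I(X_j;U_j)\ge H(W_j)+I(X_j;U_j\mid W_j)-O(\epsilon p).\tag{19}$$

Let $d_j(C)=\mathbf E[\operatorname{var}(X_j\mid U_j,W_j)\mid W_j=C]$. Each conditional law of $X_j$ has differential entropy at most $\frac12\ln(\kappa\cdot\text{variance})$. For $\kappa=2\pi e$ this is the Gaussian bound. In the scalar case, the law is uniform on some set $S$, and its variance is at least $|S|^2/12$.

By Jensen's inequality, $I(X_j;U_j\mid W_j=C)\ge\ln\eta-\frac12\ln(\kappa d_j(C))$. Substitution in (19) gives

$$I(X_j;U_j)\ge\Psi(J^-)-\frac\eta2\sum_C\ln(\kappa d_j(C))-O(\epsilon p).\tag{20}$$

Now reveal $W_1^n$ to the decoder. For each $j$ and segment $C$, consider the event that $X_j$ is selected and is the only source in $C$. These events are disjoint and determined by $W_1^n$, and on each of them $g=X_j$. By independence of the pairs,

$$D\ge\sum_j\sum_C\eta\,\Gamma(C)\,d_j(C).\tag{21}$$

Combine (20) and (21), using $y-\ln y\ge1$ with $y=\kappa\Gamma(C)d_j(C)/\theta$. The left side of (17) is then at least

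$$\Psi(J^-)+\frac\eta2\sum_C\Big(1+\ln\frac{\Gamma(C)}\theta\Big)-O(\epsilon p).$$

By (16) and (18), this is at least $r+p/2-O(\epsilon p)$. ∎

## Appendix C: Proof of Theorem 7

*Reduction to counts.* Fix the quantizers. Resample the sources independently given their messages, and let $M'$ and $B'$ be the median and counting function of the resamples. Then $2D=\mathbf E[(M-M')^2]$. Define

$$Z=B'(M)-B(M)=B'(M)-B'(M').$$

Lemma 5, applied to $B'$, gives

$$\big|\,\|Z\|_2-n\sqrt{2D}\,\big|\le\xi n\sqrt{2D}+O_\xi(\ln n).$$

Here $\xi$ is arbitrary and $\sqrt n/K\gg\ln^2n$. It therefore suffices to show that $\inf\mathbf E[Z^2]=\Theta(\sqrt n/K)$, and that this infimum is asymptotic to $\sqrt{2\pi n}/(3K)$ when $K\to\infty$.

Summing over the cells $S$ of quantizer $j$ that have positive measure, put

$$q_j(t)=\mathbf P(X_j\le t<X_j')=\sum_S\frac{|S\cap[0,t]|\;|S\cap(t,1]|}{|S|}.\tag{22}$$

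This function is $1$-Lipschitz and at most $\frac14$. It also equals $\mathbf P(X_j'\le t<X_j)$.

Condition on $M=t$, on the index $i$ of the median, on $X_i'$, and on which sources lie below $t$. Then $Z$ is a sum of independent terms:

- Source $i$ contributes a constant, either $0$ or $-1$.
- A source $j$ below $t$ contributes $-1$ with probability $q_j(t)/t$, and $0$ otherwise.
- A source $j$ above $t$ contributes $+1$ with probability $q_j(t)/(1-t)$, and $0$ otherwise.

Given only $M=t$, each source lies on each side with probability $m/n$. The density of $M$ is $f(t)=nc_m(4t(1-t))^m$.

*Lower bound.* Fix $A\ge1$, and let $W=\{t:|t-\frac12|\le A/\sqrt n\}$. Uniformly on $W$,

$$f(t)\sim\sqrt{2n/\pi}\;e^{-2n(t-1/2)^2},\qquad|(\ln f)'|=O_A(\sqrt n).$$

Keeping only the conditional variance of $Z$ gives

$$\mathbf E[Z^2]\ge(2-o(1))\sum_j\int_Wf\,q_j(1-2q_j).\tag{23}$$

The expression $xy/(x+y)$ increases in both variables. Replacing every cell by its intersection with $W$ can therefore only decrease (22). For $S\subset W$, put $\sigma=|S|$ and $u(t)=|S\cap[0,t]|$, and define

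$$c(S)=\int_Wf(t)\,\frac{u(t)(\sigma-u(t))}\sigma\,dt,$$

with $c(S)=0$ if $\sigma=0$. Then $\int_Wfq_j\ge\sum_Sc(S)$, where the sum is over $K$ possibly empty sets partitioning $W$.

Since $dt\ge du$, we have $c(S)\ge(\min_Wf)\sigma^2/6$. Thus $\sum_Sc(S)\ge(\min_Wf)|W|^2/(6K)$. With $A=1$ and $1-2q_j\ge\frac12$, (23) gives $\mathbf E[Z^2]=\Omega(\sqrt n/K)$.

For the constant, suppose that $K\to\infty$ and fix a small $\xi>0$. Put $y(S)=\int_S\sqrt f$ and $\lambda=y(W)/K$. We claim that, for large $n$ and a constant $c_A$ depending only on $A$,

$$c(S)\ge(1-c_A\xi)\,\frac{2\lambda y(S)-\lambda^2}6.\tag{24}$$

This is trivial if $\sigma=0$. Otherwise choose $t_1,t_2$ with $u(t_1)=\xi\sigma$ and $u(t_2)=(1-\xi)\sigma$. There are two cases.

If $t_2-t_1\ge\xi/\sqrt n$, the part of the integral over $[t_1,t_2]$ gives $c(S)\ge c_{A,\xi}\,\sigma$ for some $c_{A,\xi}>0$. Meanwhile $\lambda y(S)=O_A(\sigma/K)$, so (24) holds for large $K$.

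If $t_2-t_1<\xi/\sqrt n$, then $f=(1+O_A(\xi))f(t_1)$ on $[t_1,t_2]$, and $f=O_A(f(t_1))$ on $W$. Hence

$$c(S)\ge(1-O_A(\xi))f(t_1)\frac{\sigma^2}6,\qquad y(S)\le(1+O_A(\xi))\,\sigma\sqrt{f(t_1)}.$$

Now (24) follows from $y^2\ge2\lambda y-\lambda^2$.

Summing (24) gives $\int_Wfq_j\ge(1-c_A\xi)\,y(W)^2/(6K)$. It remains to handle the factor $1-2q_j$ in (23). If $q_j\le\xi$ throughout $W$, this factor is at least $1-2\xi$. Otherwise the Lipschitz property gives $q_j\ge\xi/2$ throughout $W$ for large $n$. The $j$th integral in (23) is then bounded away from zero, and so exceeds $y(W)^2=O(n^{-1/2})$.

In both cases we obtain

$$\mathbf E[Z^2]\ge(1-O_A(\xi)-o(1))\,\frac{n\,y(W)^2}{3K}.$$

Finally, $\sqrt n\,y(W)^2\to\sqrt{2/\pi}\,\big(\int_{-A}^Ae^{-x^2}dx\big)^2$. Letting $\xi\to0$ and then $A\to\infty$ gives the required constant $\sqrt{2\pi}/3$.

*Upper bound.* We may assume that $K$ is even, discarding one level if necessary. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Give every encoder the thresholds

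$$\frac12+\frac{\Phi^{-1}(i/K)}{\sqrt{2n}},\qquad1\le i<K.$$

They lie in $(0,1)$ for large $n$, and they include $\frac12$. On a cell $[s,s']$, (22) becomes $q(t)=(t-s)(s'-t)/(s'-s)$. In particular, $q(t)\le|t-\frac12|$. The conditional description of $Z$ gives

$$\mathbf E[Z^2\mid M=t]\le\frac{m\,q(t)}{t(1-t)}+\Big(1+\frac{2m(t-\frac12)^2}{t(1-t)}\Big)^2.$$

The last term has expectation $O(1)$, because $f(t)/(t(1-t))^2=O\big(\sqrt n\,e^{-4(m-2)(t-1/2)^2}\big)$.

Put $z=\sqrt{2n}\,(t-\frac12)$ and $\tilde q(z)=\sqrt{2n}\,q(t)$, with $\tilde q=0$ outside the range of $z$. Then

$$\mathbf E[Z^2]\le2mc_m\int e^{-(1-3/n)z^2}\,\tilde q(z)\,dz+O(1).\tag{25}$$

The value $\tilde q(z)$ is at most the distance from $z$ to the endpoint of its cell nearer to $0$. Between these two points the normal density is at least $\varphi(z)$, and the cell has normal measure at most $1/K$. Hence $K\tilde q(z)\le1/\varphi(z)$.

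For $n\ge12$, it follows that $K$ times the integrand in (25) is at most $\sqrt{2\pi}\,e^{-z^2/4}$. This proves $\mathbf E[Z^2]=O(\sqrt n/K)$.

When $K\to\infty$, the cells have widths $(1+o(1))/(K\varphi(z))$, uniformly on compact sets. The average of $\tilde q$ over a cell is one sixth of its width. Using the preceding bound for the tails, we get

$$K\int e^{-(1-3/n)z^2}\,\tilde q(z)\,dz\ \longrightarrow\ \frac16\int\frac{e^{-z^2}}{\varphi(z)}\,dz=\frac\pi3.$$

Since $2mc_m\sim\sqrt{2n/\pi}$, (25) gives $\mathbf E[Z^2]\le(1+o(1))\sqrt{2\pi n}/(3K)$. ∎
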